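# Hoffman's Bound for General Cones and Generic Ranges: The Exact Constant and an Integral Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burke and Tseng extended Hoffman's error bound to inclusions $Ax-a\in K$, where $K$ is a closed convex cone in $\mathbb R^m$. They obtained a finite constant, independent of $a$, when $K$ is polyhedral or $\operatorname{ran}(A)+K=\mathbb R^m$. We drop these hypotheses and the constraint qualification on $a$, and ask what holds for almost every range of codimension $d$. First, if $\dim K\ge d$, we compute the best Hoffman constant, finite or not, from the faces of the polar cone of dimension at most $m-d$. Second, we ask which nondecreasing functions $\phi$ of the relative residual bound the relative error for every cone, almost every range, and all consistent $a$ at once. If $d\ge3$ and $t/\phi(t)^d$ is monotone, such a bound holds if and only if $\int_0^1\phi(t)^{-d}dt<\infty$. Its constant then obeys a tail estimate independent of $K$. If $d\le2$, the condition is instead that $\phi(t)t^{-1/d}$ be bounded away from zero.

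**Key words.** error bound, Hoffman constant, convex cone, random subspace, Macbeath region

**AMS subject classifications.** 49K40, 52A20, 52A22, 90C25, 90C31

## 1. Introduction

Hoffman's theorem [9] of 1952 says that a point which nearly satisfies a consistent system $A\xi\le a$ lies near a solution. The distance is at most a constant times the residual, and one constant serves for all $a$. Burke and Tseng [4] carried this result over to the inclusion $A\xi-a\in K$, where $A$ is a continuous linear operator from a real normed space $X$ to $\mathbb R^m$ and $K$ is a closed convex cone. Their main theorem [4, Thm. 6] covers all $a$ satisfying a relative interior condition. It shows that the constant is finite if $K$ is polyhedral or if $\operatorname{ran}(A)+K=\mathbb R^m$.

These two cases are now well understood [16], [24], [25], and the best constant is also known for semi-infinite systems [5]. Some hypothesis is needed, since Walkup and Wets [22] showed that Lipschitz behavior of all parallel sections characterizes polyhedra. For a fixed $a$, weaker bounds without constraint qualification were proved by Sturm [21] for semidefinite systems, by Lourenço [12] for amenable cones, and by Lindstrom, Lourenço, and Pong [11] in a framework that includes the exponential cone. Explicit semidefinite constants were recently given in [15]. These bounds depend on $a$ and on the faces of the particular cone. For an arbitrary cone and generic $A$, it is known that linear images are closed [3] and that duality gaps do not occur [20]. Amelunxen and Bürgisser [1] proved a cone-independent tail estimate for the condition number of the homogeneous problem. None of these results bounds the error uniformly in $a$ for a general cone with $\operatorname{ran}(A)+K\ne\mathbb R^m$.

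We study this remaining case. Let $L=\operatorname{ran}(A)$ have dimension $n$ and codimension $d=m-n$, where $1\le d<m$. "Almost every $L$" refers to the rotation-invariant probability $\mathbb P$ on such subspaces. With $y=Ax-a$, the inclusion is consistent exactly when $y\in K+L$. Using the Euclidean norm $|\cdot|$, put
$$e_L(y):=\operatorname{dist}(y\mid K\cap(y+L)).$$
An *error function* is a nondecreasing $\phi:(0,1]\to(0,1]$ with $\phi(1)=1$. Its constant is
$$\mu_\phi(L):=\sup_{y\in(K+L)\setminus K}\frac{e_L(y)}{|y|\,\phi\big(\operatorname{dist}(y\mid K)/|y|\big)}.\tag{1}$$

This constant controls the generalized distances of [4]. Let $f\ge0$ be a real-valued convex function on $X$, positively homogeneous of degree $p\ge1$. Let $T:L\to X$ be a linear right inverse of $A$, and let $\kappa_f$ be the maximum of $f(Tw)^{1/p}$ over unit vectors $w\in L$. Taking $\xi=x-T(y-z)$, with $z$ the point of $K\cap(y+L)$ nearest to $y$, gives
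$$\inf_{A\xi-a\in K}f(x-\xi)^{1/p}\le\kappa_f\,\mu_\phi(L)\,|Ax-a|\;\phi\!\left(\frac{\operatorname{dist}(Ax-a\mid K)}{|Ax-a|}\right)\tag{2}$$
for every consistent $a$ and every $x$ that is not a solution. Hoffman's bound is the case $\phi(t)=t$. We call $\phi$ *admissible* if, for every closed convex cone $K\subset\mathbb R^m$, the constant $\mu_\phi(L)$ is finite for almost every $L$.

The paper makes two contributions. The first is a formula for the best Hoffman constant of a given cone with $\dim K\ge d$, valid for almost every range (Theorem 1). The second and main one describes the admissible error functions. If $d\ge3$ and $t/\phi(t)^d$ is monotone, then
$$\phi\text{ is admissible}\iff\int_0^1\frac{dt}{\phi(t)^d}<\infty\tag{3}$$
(Theorems 5 and 8). If $d\le2$, the test (3) is false, and $t^{1/d}$ is the smallest admissible function up to a constant factor (Theorem 9).

Sufficiency in (3) rests on two earlier ideas. A convex combination argument of Robinson [18] turns a large error into a long chord near the boundary of $K$. We then measure the directions of such chords with Macbeath regions [14]. This follows Ewald, Larman, and Rogers [8], who treated segments lying exactly in the boundary (see also [23]). Necessity requires a cone whose boundary is nearly flat at many scales, in directions that change with the scale. We construct one at random and use the second moment method. The form of (3), including its monotonicity hypothesis, is modeled on Khintchine's theorem [10].

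We write $K^\circ$ for the polar of $K$, $\|\cdot\|_*$ for dual norms, $\mathrm B$ for the Euclidean unit ball, and $P$ for the orthogonal projection onto $L^\perp$. The supremum of the empty set is zero. Upper bounds on probabilities refer to outer measure. The notation $\alpha\lesssim\beta$ means that $\alpha$ is at most $\beta$ times a constant depending only on $m$. Norms are arbitrary in §2 and Euclidean afterwards.

## 2. Choosing the cone $W$: Faces of low dimension

Let $H(A)\in[0,\infty]$ be the least constant such that
$$\inf_{A\xi-a\in K}\|x-\xi\|\le H(A)\operatorname{dist}(Ax-a\mid K)$$
for all $x\in X$ and all $a\in\operatorname{ran}(A)-K$. The constants in [4] have the form
$$\mu_W(A):=\sup\{\|u\|_*:u\in W,\ \|A^*u\|_*\le1\},$$
where the cone $W\subset K^\circ$ depends on $A$. We make a choice that depends only on $K$ and $n$:
$$W:=\text{the closure of the union of the faces of $K^\circ$ of dimension at most }n.$$
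Then $\mu_W(A)$ is finite if and only if
$$W\cap\ker A^*=\{0\}.\tag{4}$$

**Theorem 1.** *Let $K\ne\mathbb R^m$ be a closed convex cone with $\dim K\ge m-n$, and let $A:X\to\mathbb R^m$ be continuous and linear with rank at most $n$.*

(a) *If (4) holds, then $H(A)=\mu_W(A)<\infty$.*

(b) *For almost every $n$-dimensional $L$, every $A$ with range $L$ satisfies $H(A)=\mu_W(A)$. For these $A$, (4) is therefore necessary and sufficient for Hoffman's bound.*

(c) *Suppose that $\dim X=n$. Then $H$ is bounded near $A$ if and only if (4) holds. In that case $1/H(A)$ is the distance, in operator norm, from $A$ to the operators violating (4).*

*Proof.* We first show that $H(A)\le\mu:=\mu_W(A)$, where we may assume (4). Let $L=\operatorname{ran}(A)$, $y\in K+L$, and $r=\operatorname{dist}(y\mid K)$. The image $D$ of the unit ball of $X$ is a bounded convex neighborhood of $0$ in $L$. It is therefore enough to show that $y$ belongs to the closed convex set $K+\mu r\operatorname{cl}D$. If it does not, some $u\in K^\circ$ satisfies
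$$\langle u,y\rangle>\mu r\|A^*u\|_*.$$

We pass to extreme points as in [4, Lemma 5]. The lineality space of $K^\circ$ is a face of dimension at most $n$. By (4), the set $G=K^\circ\cap(u+\ker A^*)$ thus contains no line. So $G$ is the sum of its recession cone and the convex hull of its extreme points [19, Thm. 18.5]. Since $y\in K+L$, the functional $\langle\cdot,y\rangle$ is nonpositive on that recession cone. Hence some extreme point $u'$ has $\langle u',y\rangle\ge\langle u,y\rangle$.

The span of the smallest face of $K^\circ$ containing $u'$ meets $\ker A^*$ only at $0$, because $u'$ is extreme (compare [6]). Thus $u'\in W$, and
$$\langle u,y\rangle\le\langle u',y\rangle\le\|u'\|_*\,r\le\mu r\|A^*u\|_*,$$
a contradiction.

For the reverse inequality, assume $H(A)<\infty$. Let $E=\{u\in K^\circ:\langle u,k\rangle=0\}$, with $k\in K$, be an exposed face such that $E\cap\ker A^*=\{0\}$. No hyperplane supports $K+L$ at $k$, so $k+z\in K+L$ for all small $z$. Given $H'>H(A)$, there is a $\xi$ with $A\xi+k+z\in K$ and $\|\xi\|\le H'\|z\|$. For $u\in E$ this yields $\langle u,z\rangle\le H'\|A^*u\|_*\|z\|$. Consequently,
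$$\|u\|_*\le H(A)\|A^*u\|_*\qquad(u\in E).\tag{5}$$

Asplund's theorem [2] states that a point in a face of dimension at most $j$ of a compact convex set is a limit of points in exposed faces of dimension at most $j$. Split off the lineality space of $K^\circ$, which is an exposed face, and apply this theorem to a base of the remaining pointed cone. We obtain countably many exposed faces of dimension at most $n$ whose union is dense in $W$. All of them meet $\ker A^*=L^\perp$ trivially if (4) holds. By a dimension count, the same is true for almost every $L$. In both cases (5) extends to $W$, which proves (a) and (b).

For (c), note that
$$1/\mu_W(A)=\min\{\|A^*u\|_*:u\in W,\ \|u\|_*=1\}$$
is 1-Lipschitz in $A$. Since $H\le\mu_W$, with equality on a dense set by (b), the first assertion follows. The distance in question is at least $1/\mu_W(A)$ by the Lipschitz property. To attain it, take a minimizer $u$ and a vector $z$ with $\|z\|=\langle u,z\rangle=1$, and use the operator $x\mapsto Ax-\langle u,Ax\rangle z$. □

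*Remarks.*

1. Condition (4) holds when $L+K=\mathbb R^m$, and for almost every $L$ when $K$ is polyhedral. It also holds in other cases. For example, let $K^\circ$ be the cone over a quarter disk, and let the plane $\ker A^*$ cross the interiors of both flat sides.
2. Part (c) is related to the perturbation analysis of Luo and Tseng [13] and to Renegar's distance to ill-posedness [17].
3. For a circular cone, $W$ is the whole boundary of $K^\circ$. If $d\ge2$, Hoffman's bound then fails for almost every $L$ with $L+K\ne\mathbb R^m$. This is why we turn to general error functions.

## 3. Reduction to chords near the boundary

Let $C\subset\mathbb R^m$ be closed and convex, put $Q=C\cap6\mathrm B$, and let $h$ be the support function of $Q$. Define
$$\omega_L(\varepsilon):=\sup\{\operatorname{dist}(y\mid C\cap(y+L)):y\in\mathrm B\cap(C+L),\ \operatorname{dist}(y\mid C)\le\varepsilon\}.$$
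Let $\lambda_L(\rho)$ be the supremum of $|q'-q|$ over all $q\in C\cap2\mathrm B$ and $q'\in Q$ such that
$$|P(q'-q)|\le2\rho,\qquad h(u)-\langle u,q\rangle\le2\rho\ \text{ for some unit }u\in L^\perp.\tag{6}$$

**Lemma 2.** *For $0<\varepsilon\le1$,*
$$\min\{1,\omega_L(\varepsilon)\}\le\varepsilon+\sup_{\rho\ge\varepsilon}\frac\varepsilon\rho\,\lambda_L(\rho).$$

*Proof.* Take $y$ as in the definition of $\omega_L(\varepsilon)$, and let $q$ be its nearest point in $C$. Put $\ell=\min\{1,\operatorname{dist}(y\mid C\cap(y+L))\}$; we may assume $\ell>\varepsilon$. Let $u$ minimize $h(u)-\langle u,y\rangle$ over the unit vectors of $L^\perp$, and let $\rho$ be the larger of this minimum and $\varepsilon$. The second inequality in (6) then holds.

Suppose that $\rho=\varepsilon$. Choose $z\in C\cap(y+L)$, and let $q'$ be the point of $[q,z]$ at distance $\ell-\varepsilon$ from $q$. Then $q'\in Q$ and $|P(q'-q)|\le|P(y-q)|\le\varepsilon$. Hence $\ell\le\varepsilon+\lambda_L(\varepsilon)$.

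Suppose that $\rho>\varepsilon$. Then $PQ$ contains the ball in $L^\perp$ of radius $\rho$ about $Py$. Choose $q'\in Q$ with $Pq'=Py+(\rho/\varepsilon)P(y-q)$, so that (6) holds. The point $q+\frac{\varepsilon}{\varepsilon+\rho}(q'-q)$ lies in $C\cap(y+L)$. Hence $\ell\le\varepsilon+(\varepsilon/\rho)|q'-q|$. □

The next lemma is an integral form of the cap covering argument of [8], adapted to cones. For a convex body $D$ and $x\in\operatorname{int}D$, put $Z(x)=(D-x)\cap(x-D)$.

**Lemma 3.** *Let $d\ge2$, and let $D\subset8\mathrm B$ be a convex body in $\mathbb R^{d+1}$. Let $V$ be the union of the sets $Z(x)$ over all $x\in\operatorname{int}D$ such that $\operatorname{dist}(x\mid\partial D)\le\rho$ and $x\in Z(x)$. If $v$ is uniform on the unit sphere and $t>0$, then $\mathbb P(tv\in V)\lesssim\rho/t^d$.*

*Proof.* Fix such an $x$, and let $s=x+z/2$ with $z\in Z(x)$. The identities
$$s\pm\tfrac12w=\tfrac12(x+z)+\tfrac12(x\pm w),\qquad x\pm\tfrac23w=\tfrac23(s\pm w)+\tfrac13(x-z)$$
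show that $\frac12Z(x)\subset Z(s)\subset\frac32Z(x)$. The inradius of $Z(s)$ is $\operatorname{dist}(s\mid\partial D)$, and $s\in\frac32Z(x)$. So $s$ belongs to
$$S:=\{s\in\operatorname{int}D:\operatorname{dist}(s\mid\partial D)\le2\rho,\ s\in3Z(s)\}.$$
For $w\in Z(x)$, integration over $s\in x+\frac12Z(x)$ gives
$$\int_S\frac{\mathbf 1[w\in2Z(s)]}{\operatorname{vol}Z(s)}\,ds\ge3^{-d-1}.$$
Integrating over $w\in V\cap t\mathrm B$, we obtain
$$\operatorname{vol}(V\cap t\mathrm B)\lesssim\int_S\frac{\operatorname{vol}(2Z(s)\cap t\mathrm B)}{\operatorname{vol}Z(s)}\,ds.$$

Let $\alpha$ be the $d$-dimensional volume of $Z(s)\cap s^\perp$. By the Brunn–Minkowski inequality, no parallel section of the symmetric body $Z(s)$ is larger. So the numerator is $\lesssim t\alpha$. Since $Z(s)$ contains $\pm s/3$, the denominator is $\gtrsim|s|\alpha$.

Each point of $S\cap r\mathrm B$ is within $2\rho$ of the boundary of $D\cap r\mathrm B$. The coarea formula and the monotonicity of surface area for convex bodies give $\operatorname{vol}(S\cap r\mathrm B)\lesssim\rho\min\{r,8\}^d$. As $d\ge2$,
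$$\operatorname{vol}(V\cap t\mathrm B)\lesssim t\int_S\frac{ds}{|s|}=t\int_0^\infty\frac{\operatorname{vol}(S\cap r\mathrm B)}{r^2}\,dr\lesssim t\rho.$$
Finally, $V$ is star-shaped, so $\mathbb P(tv\in V)\le\operatorname{vol}(V\cap t\mathrm B)/\operatorname{vol}(t\mathrm B)$. □

## 4. Choosing the function $\phi$: Convergent case

In this section $C=K$ is an arbitrary closed convex cone.

**Lemma 4.** *Let $d\ge2$. For $\rho,t>0$ and $0<\varepsilon\le1$,*
$$\mathbb P(\lambda_L(\rho)>t)\lesssim\frac\rho{t^d},\qquad\mathbb P(\omega_L(\varepsilon)>t)\lesssim\frac{\varepsilon}{\min\{t,t^d\}}.$$

*Proof.* Since $\lambda_L\le8$, the first estimate is trivial unless $t\le8$ and $\rho\le t/4$. Let $L$ be spanned by a uniformly distributed orthonormal frame $v_1,\dots,v_n$. Suppose that $q,q',u$ satisfy (6) and $|q'-q|>t$. Since $|P(q'-q)|\le t/2$, some $j$ satisfies
$$|\langle v_j,q'-q\rangle|>t/(2\sqrt n).$$

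Fix $j$ and condition on the other frame vectors. Their orthogonal complement $N$ has dimension $d+1$, and $v_j$ is uniform on its unit sphere. Let $\Pi$ be the orthogonal projection onto $N$, and put
$$D=\Pi Q+\rho(\mathrm B\cap N),\qquad x=\tfrac14\Pi(3q+q'),\qquad w=\tfrac14\langle v_j,q'-q\rangle v_j.$$
The body $D\subset8\mathrm B$ depends only on $N$, and $x$ is interior to it.

The points $x\pm\frac14\Pi(q'-q)$ lie in $\Pi Q$ and are within $\rho/2$ of $x\pm w$. Thus $w\in Z(x)$. Because $K$ is a cone, $0$ and $2x$ lie in $\Pi Q$, so $x\in Z(x)$. Also,
$$\operatorname{dist}(x\mid\partial D)\le h(u)+\rho-\langle u,x\rangle\le4\rho.$$
Apply Lemma 3 with $4\rho$ and $t/(8\sqrt n)$, and sum over $j$. This proves the first estimate.

For the second, let $t<1$; we may assume $\varepsilon\le t/2$. If $\omega_L(\varepsilon)>t$, Lemma 2 gives a $\rho\ge\varepsilon$ with $\lambda_L(\rho)>t\rho/(2\varepsilon)$. Since $\lambda_L$ is nondecreasing, $\lambda_L(2^{j+1}\varepsilon)>2^{j-1}t$ for some $j\ge0$. The probability of this is
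$$\lesssim\sum_{j\ge0}\frac{2^j\varepsilon}{(2^jt)^d}\lesssim\frac\varepsilon{t^d}.$$
If $t\ge1$, then $\omega_L(\varepsilon)>t$ implies $\omega_L(\varepsilon/t)>1/2$ by homogeneity, and the preceding case applies. □

**Theorem 5.** *Let $2\le d<m$, and let $\phi$ be an error function with $J:=\int_0^1\phi(t)^{-d}dt<\infty$. Then $\phi$ is admissible. Moreover, there is a constant $c_m$, depending only on $m$, such that every closed convex cone $K\subset\mathbb R^m$ satisfies*
$$\mathbb P(\mu_\phi(L)>M)\le c_mJ/M\qquad(M\ge1).$$

*Proof.* By homogeneity we may take $|y|=1$ in (1). Hence $\mu_\phi(L)>M$ implies $\omega_L(2^{-j})>M\phi(2^{-j-1})$ for some $j\ge0$. Since $\phi\le1\le M$, Lemma 4 gives
$$\mathbb P(\mu_\phi(L)>M)\lesssim\frac1M\sum_{j\ge0}\frac{2^{-j}}{\phi(2^{-j-1})^d}\le\frac{4J}M.\qquad\square$$

*Remark.* The exceptional set cannot be removed. If $\mu_\phi(L)$ is finite, then $e_L$ is bounded on bounded subsets of $K+L$, and so $K+L$ is closed. This fails when $L$ is spanned by a boundary ray of a circular cone in $\mathbb R^3$.

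## 5. Choosing the function $\phi$: Divergent case

Throughout this section $d\ge3$, $\nu=d-1$, $R=10^5\nu$, and $b_0$ is the least integer with $2^{b_0}\ge16\nu$. We fix a nonincreasing sequence $\varepsilon_b\in[4^{-b},1]$, $b\ge b_0$, and construct a random convex function $F$ on $\mathbb R^\nu$. Its graph will have narrow, nearly flat pieces at a positive proportion of all scales. Their directions run through a Cantor set, which limits the overlap between scales.

*The scales.* Form a binary tree of intervals with root $[-1,1]$. The children of an interval are its two end subintervals of one tenth its length. *Stage $b$* is the list of intervals met by a depth-first walk that starts at the root, visits all $2^b$ intervals of generation $b$, and returns to the root. It has fewer than $2^{b+2}$ entries. Its entries of generation $b$ are called *leaves*.

Concatenate the stages $b_0,b_0+1,\dots$ and number the entries consecutively, starting from $b_0$. If entry $i$ belongs to stage $b$, write its interval as $[\tau_i-h_i,\tau_i+h_i]$ and put
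$$\ell_i=R^{-i},\qquad\varepsilon(i)=\varepsilon_b,\qquad\kappa_i=100^b\varepsilon_b,\qquad\delta_i=\kappa_ih_i^2\ell_i^d,\qquad V_i=h_i\ell_i^\nu.$$
Let $r_b$ be the value of $\ell_i$ at the first entry of stage $b$, so that $r_b\le R^{-b}$. A leaf $j$ of stage $b$ has $h_j=10^{-b}$ and $\delta_j=\varepsilon_b\ell_j^d$. It is at least $b$ steps from either end of its stage, so
$$R^{-2^{b+3}}\le\ell_j\le R^{-b}r_b,\qquad r_{b'}\le R^{-b'}\ell_j\quad(b'>b).\tag{7}$$

*The function.* For each $b$, tile $\mathbb R^\nu$ by cubes of side $r_b$ with centers $c\in r_b\mathbb Z^\nu$. All random variables introduced below are independent. Give each cube a number $\sigma$, uniform on $[-3,3]$. For each entry $i$ of stage $b$, attach to the cube the linear forms
$$N_{i\nu}(z)=\frac{z_\nu-(\sigma+\tau_i)z_1}{h_i},\qquad N_{ik}(z)=N_{i\nu}(z)+\frac{z_k}{10}\quad(1\le k<\nu).$$
Their norms are $\lesssim1/h_i$, and their determinant has modulus $10^{1-\nu}/h_i$.

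For each cube and each pair $(i,k)$, take a *phase* $\vartheta$ and numbers $U_l$, $l\in\mathbb Z$, all uniform on $[0,1]$. Let $g_{ik}$ be the convex piecewise linear function with $g_{ik}(0)=0$ and slope $l+U_l$ on $(l+\vartheta,l+1+\vartheta)$. Then $|g_{ik}'(s)-s|\le2$. On the cube with center $c$, define
$$G_c(x)=\sum_{i\text{ in stage }b}\ \sum_{k=1}^\nu\delta_i\,g_{ik}\big(N_{ik}(x-c)/\ell_i\big).\tag{8}$$
Its Lipschitz constant on the cube is
$$\lesssim\sum_i\frac{\delta_ir_b}{(h_i\ell_i)^2}=100^b\varepsilon_br_b\sum_i\ell_i^{d-2}\lesssim100^b\varepsilon_br_b^{d-1}.$$
Let $\Gamma_b$ be this deterministic bound, including its constant. Extend $G_c$ from the cube to a convex $\Gamma_b$-Lipschitz function on $\mathbb R^\nu$ by infimal convolution with $\Gamma_b|\cdot|$. Put
$$\Lambda_b=\frac{(1+\sqrt\nu)2^b\Gamma_b}{r_b},\qquad F_b(x)=\sup_c\Big\{\frac{\Lambda_b}2\big(|x|^2-|x-c|^2\big)+G_c(x)\Big\}.$$

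Each $F_b$ is convex. Since $|G_c(x)|\le\Gamma_b|x-c|$,
$$\big|F_b(x)-\tfrac12\Lambda_b|x|^2\big|\lesssim\Lambda_br_b^2,\qquad\Lambda_b\lesssim200^b\varepsilon_br_b^{d-2}.\tag{9}$$
Thus $F:=\sum_bF_b$ is finite and convex, with deterministic bounds on bounded sets.

Suppose that $x$ lies in the cube with center $c$, at distance at least $2^{-b}r_b$ from its boundary. Then the supremum defining $F_b(x)$ is attained at $c$, because for $c'\ne c$,
$$\tfrac12\Lambda_b\big(|x-c'|^2-|x-c|^2\big)\ge(1+\sqrt\nu)\Gamma_b|c-c'|\ge G_{c'}(x)-G_c(x).\tag{10}$$
Let $\Omega$ be the set of $x\in[0,1]^\nu$ that, for every $b$, are at distance at least $2^{1-b}r_b$ from the cube boundaries of stage $b$. Then
$$\operatorname{vol}\Omega\ge1-\sum_{b\ge b_0}\nu2^{2-b}\ge\tfrac12.$$

*The events.* Let $v$ be uniform on $[0,3]^\nu$. For $x\in\Omega$, put
$$w=v-x,\qquad T_x=F(x)+F'(x;w),$$
where $F'$ is the directional derivative. Fix a constant $M_0\lesssim1$ such that always $|T_x|+1\le M_0$, and let $\zeta$ be uniform on $[-M_0,M_0]$.

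Let $j$ be a leaf of stage $b$, and put $\eta_j=\varepsilon_b\ell_j^\nu$ and $z=(\ell_j/R)w$. We define $E_j(x)$ as the event that the following four conditions hold. All data refer to the cubes containing $x$.

- **(E1)** $w\in[1,2]\times[0,1]^{\nu-1}$ and $w_\nu/w_1-\sigma\in[\tau_j+h_j/2,\tau_j+h_j]$, where $\sigma$ belongs to stage $b$.
- **(E2)** $h_i|N_{ik}(w)|\ge4^{-b'}$ for all $k$ and all entries $i$ of each stage $b'<b$.
- **(E3)** No term of (8) with $i\le j$, in any stage, has a breakpoint on $[x-z,x+z]$.
- **(E4)** $0<T_x-\zeta<\eta_j$.

For $w$ in the box of (E1), we have
$$N_{ik}(w)=w_1\Big(\frac{w_\nu/w_1-\sigma-\tau_i}{h_i}+\beta_k\Big),\qquad0\le\beta_k\le\frac1{10},\tag{11}$$
where $\beta_k$ depends only on $w$.

**Lemma 6.** *Let $j$ be a leaf and $x\in\Omega$. Then $\mathbb P(E_j(x))\gtrsim h_j\eta_j$. On $E_j(x)$,*
$$F(x+z)-F(x)-F'(x;z)\lesssim\delta_j.$$

*Proof.* Let $j$ belong to stage $b$. Under (E1), every entry $i$ of a stage up to $b$ satisfies
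$$|N_{ik}(w)|\le11\cdot10^{|i-j|}.\tag{12}$$
Indeed, if $i$ is in stage $b$, then $i$ and $j$ have a common ancestor of half-length at most $10^{|i-j|}h_j$, and $h_i\ge h_j$. If $i$ is in an earlier stage, then $h_i\ge10^{-|i-j|}$, because the walk passes through the root between $i$ and $j$. In both cases (11) gives (12).

Condition (E1) has probability $3^{-\nu}h_j/12$. Given $v$ and the $\sigma$ of stage $b$ satisfying it, each inequality in (E2) excludes an interval of length at most $2\cdot4^{-b'}$ for an earlier $\sigma$. So (E2) fails with probability at most
$$\sum_{b'\ge b_0}\nu2^{b'+2}4^{-b'}/3\le\tfrac12.$$
Given $v$ and all the $\sigma$'s, the random phases and (12) show that (E3) fails with probability at most
$$\frac{22\nu}R\sum_{q\ge0}(10/R)^q\le\tfrac12.$$
Given everything except $\zeta$, (E4) has probability $\eta_j/(2M_0)$. This proves the first claim.

By convexity, the second claim follows from a bound on the second difference $F(x+z)+F(x-z)-2F(x)$. We have $|z|\le\ell_j$. By (7) and (10), each $F_{b'}$ with $b'\le b$ equals an affine function plus a single $G_c$ on $[x-z,x+z]$. Entries $i\le j$ contribute nothing, by (E3).

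The second difference of $g_{ik}$ with step $\Delta$ is at most $\Delta^2+4|\Delta|$. For an entry $i=j+q$ of stage $b$, (12) gives $|\Delta|\le(10R)^q$, while $\delta_i\le100^qR^{-dq}\delta_j$. Since $d\ge3$, this entry contributes $\lesssim(10^4/R)^q\delta_j$. By (7) and (9), a stage $b'>b$ contributes
$$\lesssim\Lambda_{b'}\ell_j^2\lesssim(200/R)^{b'}\delta_j.$$
Both series converge, and their sums are $\lesssim\delta_j$. □

**Lemma 7.** *For a leaf $j$, let $Y_j=V_j^{-1}\operatorname{vol}\{x\in\Omega:E_j(x)\text{ occurs}\}$. Then, for all leaves $j$ and $j'$,*
$$\mathbb EY_j\gtrsim\varepsilon(j),\qquad\mathbb E(Y_jY_{j'})\lesssim\varepsilon(j)\varepsilon(j')+\mathbf 1[j=j']\,\varepsilon(j).$$

*Proof.* The first estimate follows from Lemma 6, since $h_j\eta_j/V_j=\varepsilon(j)$. For the second, let $j\le j'$, with $j$ in stage $b$, and let $x,x'\in\Omega$. Condition on $v$, the $\sigma$'s, and the phases. These determine (E1)–(E3), which we suppose to hold for $(j,x)$. Put $D_i=h_i\min_k|N_{ik}(w)|$.

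First, we claim that
$$\sum_{i\text{ before stage }b}\frac{\eta_j}{\kappa_iD_i}\lesssim\eta_j,\qquad\sum_{i\text{ in stage }b}\frac{\eta_j}{\kappa_iD_i}\lesssim V_j.\tag{13}$$
A stage $b'<b$ has fewer than $2^{b'+2}$ entries, each with $\kappa_i\ge25^{b'}$ and $D_i\ge4^{-b'}$. This gives the first bound.

In stage $b$, put $s=w_\nu/w_1-\sigma$. Suppose that the last common ancestor of $i$ and $j$ lies $q$ generations above the leaves. Its half-length is $10^qh_j\ge h_i$. By (E1) and the position of the children, $|s-\tau_i|\ge10^qh_j/2$. Hence (11) gives $D_i\ge\frac25\,10^qh_j$. Fewer than $2^{q+2}$ entries have this value of $q$, so $\sum_i1/D_i\lesssim1/h_j$. Since $\kappa_i=\varepsilon_b/h_j^2$, the second bound follows. These estimates also show that $|N_{ik}(w)|\ge4\ell_i$ for all $i\le j$.

Second, we estimate the probability that (E4) holds at both points. For $i\le j$, let $C_i$ be the set of points that lie in the same cube as $x$ at the stage of $i$, and in the same interval of linearity as $x$ for each of the $\nu$ terms of entry $i$. The value of the determinant gives $\operatorname{vol}C_i\lesssim V_i$.

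Suppose that $x'\notin C_i$ and that (E3) holds for $(j',x')$. Then, for some $k$, the variable $U_l$ that gives the slope of $g_{ik}$ at $x$ does not give a slope at $x'$. By (10), $T_x$ and $T_{x'}$ are affine functions of this variable. Its coefficient in $T_x$ differs from $\delta_iN_{ik}(w)/\ell_i$ by at most $\delta_i$. Its coefficient in $T_{x'}$ has modulus at most $\delta_i$. So its coefficient in $T_x-T_{x'}$ has modulus at least
$$\frac{\delta_i|N_{ik}(w)|}{2\ell_i}\ge\tfrac12\kappa_iV_iD_i.$$

If (E4) holds at both points, then $|T_x-T_{x'}|<\eta_j$ and $\zeta$ lies in an interval of length $\eta_{j'}$. The conditional probability of $E_j(x)\cap E_{j'}(x')$ is therefore $\lesssim\eta_{j'}\Psi(x')$, where
$$\Psi(x')=\min\Big(\{1\}\cup\Big\{\frac{\eta_j}{\kappa_iV_iD_i}:i\le j,\ x'\notin C_i\Big\}\Big).$$

Sort the points $x'\in[0,1]^\nu$ by the first $i$ with $x'\notin C_i$. Each class has volume $\lesssim V_i$. This is trivial for $i=b_0$, and otherwise the class lies in $C_{i-1}$. The points with no such $i$ lie in $C_j$. Within the stage-$b$ cube of $x$, we can sort in the same way using only the entries of stage $b$, because the volume of this cube equals $V_i$ for the first of them. By (13) and $V_j\le\eta_j$,
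$$\int_{[0,1]^\nu}\Psi\lesssim\eta_j,\qquad\int_{\text{stage-}b\text{ cube of }x}\Psi\lesssim V_j.\tag{14}$$

Finally, we remove the conditioning. Consider the pairs for which $j'$ is in a later stage, or $x'$ is in a different cube of stage $b$. The $\sigma$ in (E1) for $(j',x')$ is then independent of the variables that determine $\Psi$ and (E1)–(E3) for $(j,x)$. The two conditions (E1) thus supply a factor of at most $h_jh_{j'}$. By (14), these pairs contribute
$$\lesssim\frac{h_jh_{j'}\eta_j\eta_{j'}}{V_jV_{j'}}=\varepsilon(j)\varepsilon(j').$$

In the remaining pairs, the stage and the cube are the same. The two values of $w_\nu/w_1$ then differ by at most $2\sqrt\nu\,r_b<h_j$, whereas distinct leaves are at least $16h_j$ apart. So (E1) forces $j=j'$. By (14), the contribution is $\lesssim h_j\eta_jV_j/V_j^2=\varepsilon(j)$. □

**Theorem 8.** *Let $3\le d<m$. Let $\phi$ be an error function such that $t/\phi(t)^d$ is monotone and $\int_0^1\phi(t)^{-d}dt=\infty$. Then some closed convex cone $K\subset\mathbb R^m$ has $\mu_\phi(L)=\infty$ for all $L$ in a set of positive measure.*

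*Proof.* It suffices to treat $m=d+1$. For larger $m$, use $K\times\{0\}$ and note that a random $L$ meets $\mathbb R^{d+1}\times\{0\}$ in a uniformly distributed line.

Put $\chi(t)=t/\phi(t)^d$. If $\chi$ is nonincreasing, then $\phi(t)\le t^{1/d}$, and it suffices to treat $t^{1/d}$. We may thus assume that $\chi$ is nondecreasing, so $\chi\le1$. Let $\theta_b=R^{-d2^{b+4}}$. Since $\int_0^1\chi(t)\,dt/t=\infty$, we have $\sum_b2^b\chi(\theta_b)=\infty$. Choose $\gamma_b\le1$ decreasing to zero so slowly that $\sum_b2^b\gamma_b\chi(\theta_b)=\infty$. Carry out the construction with
$$\varepsilon_b=\max\{\gamma_b\chi(\theta_b),4^{-b}\}.$$
Call a stage and its leaves *active* if $\varepsilon_b=\gamma_b\chi(\theta_b)$. The sum of $\varepsilon(j)$ over the active leaves diverges, because the other stages contribute at most $\sum_b2^{-b}$.

Beyond any index there is therefore a finite set of active leaves with $\sum\varepsilon(j)\ge1$. For this set, Lemma 7 and the Cauchy–Schwarz inequality give
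$$\mathbb P\Big(\sum Y_j>0\Big)\ge\frac{(\mathbb E\sum Y_j)^2}{\mathbb E(\sum Y_j)^2}\gtrsim1.$$
So, with positive probability, $Y_j>0$ for infinitely many active leaves. By Fubini's theorem, we can fix $F$ so that this holds for a set of points $(v,\zeta)$ of positive measure.

Let $K$ be the closed cone generated by $\{1\}\times\operatorname{epi}F$. For such a point $(v,\zeta)$, let $L$ be spanned by $(1,v,\zeta)$. These lines form a set of positive measure. Suppose that $E_j(x)$ occurs for an active leaf $j$ of stage $b$. For $0\le t<1$, put
$$y_t=(1,x,F(x))+\frac t{1-t}(1,v,\zeta)=\frac1{1-t}\big(1,\ x+tw,\ F(x)+t(\zeta-F(x))\big).$$

Then $y_0\in K$. By (E4), $\zeta-F(x)<F'(x;w)$, so $y_t\notin K$ for every $t>0$. Thus $y_0$ is the nearest point to $y_t$ in $K\cap(y_t+L)$. Take $y=y_t$ with $t=\ell_j/R$. Lemma 6 and (E4) give
$$e_L(y)\ge\ell_j/R,\qquad\operatorname{dist}(y\mid K)\le c_1\delta_j,\qquad1\le|y|\lesssim1,$$
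where $1\le c_1\lesssim1$. For large $j$, (7) gives $\theta_b\le c_1\delta_j\le1$. Hence
$$\mu_\phi(L)^d\gtrsim\frac{\ell_j^d}{\phi(c_1\delta_j)^d}=\frac{\chi(c_1\delta_j)}{c_1\varepsilon_b}\ge\frac1{c_1\gamma_b}.$$
This holds for infinitely many $b$, so $\mu_\phi(L)=\infty$. □

*Remarks.*

1. Theorems 5 and 8 prove (3). For example, if $d\ge3$ and $\beta>0$, the function given by $\phi(t)^d=t(1+\beta^{-1}\log(1/t))^\beta$ is admissible exactly when $\beta>1$. A power $t^\theta$ with $\theta>0$ is admissible exactly when $\theta<1/d$.
2. The monotonicity of $t/\phi(t)^d$ is used only in Theorem 8. We do not know whether it can be dropped.

## 6. The cases of codimension one and two

The construction of §5 needs $\nu\ge2$, so that the flat direction can turn. In lower codimension the answer is different.

**Theorem 9.** *Let $d\in\{1,2\}$ and $m>d$. An error function $\phi$ is admissible if and only if $\inf_{0<t\le1}\phi(t)t^{-1/d}>0$.*

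*Proof.* For necessity we may again take $m=d+1$. If $d=1$, use a half-plane and the inequality $e_L(y)\ge\operatorname{dist}(y\mid K)$. If $d=2$, use a circular cone. For every unit vector $v\notin K\cup(-K)$, some line $z+\mathbb Rv$ is tangent to $K$ at a single point $z\ne0$. For $L=\mathbb Rv$ and small $s>0$, we have $e_L(z+sv)=s$ and $\operatorname{dist}(z+sv\mid K)=O(s^2)$. The condition follows.

For sufficiency we show that $t^{1/d}$ is admissible. We first recall the following alternative (compare [1], [3]). For almost every $L$,
$$K+L=\mathbb R^m\quad\text{or}\quad K\cap L=\{0\}.$$
For $d=1$, it holds whenever the unit normals of $L$ avoid $\partial K^\circ$. For $d=2$, its failure gives unit vectors $u\in K^\circ\cap L^\perp$ and $q'\in K\cap L$. Taking $q=0$ in (6) yields $\lambda_L(\rho)\ge1$ for all $\rho$, which has probability zero by Lemma 4. If $K+L=\mathbb R^m$, then either $K=\mathbb R^m$ or Theorem 1(a) gives a linear bound. It remains to treat $K\cap L=\{0\}$.

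For a unit vector $e\in L^\perp$ and an integer $N\ge1$, let $C_{e,N}=\{q\in K:\langle e,q\rangle=1/N\}$. Call $e$ *good* if, for each $N$, there is a $\gamma$ such that
$$\min\{1,e_L(y)\}\le\gamma\operatorname{dist}(y\mid C_{e,N})^{1/d}\tag{15}$$
for all $y\in\mathrm B\cap(K+L)$ with $\langle e,y\rangle=1/N$. If $d=1$, both unit normals are good, because $e_L(y)=\operatorname{dist}(y\mid C_{e,N})$.

Let $d=2$. Fix $e$ and $N$, and apply §3 in the space $e^\perp$ to $C=C_{e,N}-e/N$. We may assume that $Q$ is nonempty, since otherwise (15) is trivial. By Alexandrov's theorem [7, §6.4], a finite convex function has a second-order expansion almost everywhere. Since $h$ is also homogeneous and Lipschitz, almost every unit $u\in e^\perp$ admits $q_0$ and $\gamma_0>0$ with
$$h(u+s)\le h(u)+\langle q_0,s\rangle+\gamma_0|s|^2\qquad(s\in e^\perp).$$
If $q\in Q$ and $h(u)-\langle u,q\rangle\le\rho$, it follows that $\langle q-q_0,s\rangle\le\rho+\gamma_0|s|^2$ for all $s$. Hence $|q-q_0|\le2\sqrt{\gamma_0\rho}$.

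Thus, for almost every $u$, the caps of $Q$ of depth $\rho$ in the directions $\pm u$ have diameter $O(\sqrt\rho)$. For $L=\{e,u\}^\perp$, this gives $\lambda_L(\rho)=O(\sqrt\rho)$, and Lemma 2 gives (15). The pairs $(e,u)$ with this cap property form a Borel set. By Fubini's theorem, for almost every $L$, almost every unit $e\in L^\perp$ is good.

For either value of $d$, we may now assume that $L^\perp$ has an orthonormal basis whose members and their negatives are good. Since $K\cap L=\{0\}$, there is an $\alpha\in(0,1]$ with $|Pq|\ge\alpha|q|$ on $K$. Let $y\in K+L$ be a unit vector, let $q$ be its nearest point in $K$, and put $r=|y-q|$. We always have $e_L(y)\le1+1/\alpha$, so only small $r$ need be considered.

If $r\le\alpha/8$, then $|Py|\ge3\alpha/4$. So $\tau:=\langle e,y\rangle\ge\alpha/2$ for one of the $2d$ chosen vectors $e$. The point $\tau q/\langle e,q\rangle\in K$ is within $O(r)$ of $y$. Fix $N\ge2/\alpha$ and apply (15) to $y/(N\tau)$. By homogeneity, $e_L(y)=O(r^{1/d})$, uniformly in $y$. □
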